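# The Exact Minimax Risk of Histogram Smoothing on an Interval

Claude

*Autonomous unpublished manuscript*

### ~ Unequal bins, the cost of the end bins, and its removal ~

## Abstract

A histospline turns bin counts into a smooth density estimate, and explicit variance and bias constants are available for the cubic spline construction. We ask how accurate any estimate based on the counts can be. The densities lie in a Sobolev class of integer order $m$ on $[0,1]$, with no boundary conditions. The $N\to\infty$ bins have comparable widths, and most neighbouring bins have nearly equal widths.

We obtain the minimax mean integrated squared error (MISE), with its exact constant, for every relation between $N$ and the sample size $n$. In contrast with Pinsker's theorem, the ends of the interval can change the constant. For equal bins they enter through a number $\Lambda_m$, with $\Lambda_1=1$, $\Lambda_m>1$ for $m\ge2$, and
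$$\Lambda_m\sim\frac{e^{2m+2}}{16\,\mathrm{Si}(\pi)^2\,m^2\log m}\qquad(m\to\infty).$$

When $n/N^{2m+1}\to\infty$, equal bins are worse than the best $N$ bins by exactly this factor. Trisecting a growing but negligible number of end bins removes the loss for every $m$. In the same range the natural histospline of degree $2m$ is asymptotically minimax. When $n/N^{2m+1}$ is bounded, no area-matching estimate is.

**Keywords:** histospline, grouped data, minimax risk, boundary effect

## 1. Background and purpose

Boneva, Kendall and Stefanov [2] and Schoenberg [3] smoothed a histogram by a spline that keeps the area of each bar. Lii and Rosenblatt [4] differentiated a cubic spline interpolant of the empirical distribution function. The paper [1] identifies the two constructions and gives the variance term $(5\sqrt3+3)/(10nh)$ for bin width $h$. It leaves splines of higher degree as a problem. Behind that problem lies a more general one: what is the best way to smooth a given histogram, and how does the answer depend on the bins?

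For ungrouped data, the exact minimax MISE is due to Efromovich and Pinsker [6], following Pinsker [5]. Nussbaum [7] showed in regression that the constant is the same without periodic boundary conditions. For grouped data, Scott and Sheather [8] studied the error of kernel estimates, and Koo and Kooperberg [9] obtained rates for logsplines.

Without noise the problem is one of optimal recovery. Splines solve it [10], Kolmogorov's widths bound it from below [11], and suitable unequal nodes attain those widths for point data [12]. DeVore et al. [13] joined the noisy and noiseless problems at the level of rates. Pathak, Wainwright and Xiao [14] treated general linear observations up to a constant factor.

We determine the exact constant between these two extremes, for unequal bins and without periodicity. We then measure the effect of the ends and show how to remove it. Section 2 gives the setting, Section 3 the results and Section 4 the proofs.

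## 2. Setting

### 2.1. Histogram and histospline

Fix an integer $m\ge1$ and $Q>0$. Write $\|\cdot\|$ for the $L^2$ norm, put $J(u)=\|u^{(m)}\|^2$, and let
$$\mathcal F=\Big\{f\in H^m[0,1]:\ f\ge0,\ \int f=1,\ J(f)\le Q\Big\}.$$
This class is convex and compact in $C[0,1]$.

Divide $[0,1]$ into nonrandom intervals $B_1,\dots,B_N$ of widths $h_j$, where $N=N_n\to\infty$. Put $h=1/N$ and $p_j(f)=\int_{B_j}f$. We observe only the counts $\nu_j$ of an independent sample of size $n$ from $f$. The minimax MISE is
$$R_n=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E_f\|\tilde f-f\|^2,$$
where $\tilde f$ is any function of the counts. We assume:

- **(A1)** $C_0^{-1}\le Nh_j\le C_0$ for a fixed $C_0$.
- **(A2)** $N^{-1}\sum_{j<N}|h_{j+1}/h_j-1|\to0$.

These conditions allow smoothly varying widths, several zones of different widths, and $o(N)$ exceptional bins.

Let $P$ be the orthogonal projection onto functions constant on each bin. The histogram is $\hat f_H=\sum_j\nu_j1_{B_j}/(nh_j)$. An estimate is *area-matching* if $P\tilde f=\hat f_H$.

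Let $Sy$ minimize $J$ subject to $PSy=Py$. Then $S\hat f_H$ is the natural histospline of degree $2m$. For $m=1$ it is the derivative of the natural cubic spline, as in [1]. Finally, put
$$D=\sup\{\|u\|^2/J(u):\ 0\ne u\in H^m[0,1],\ Pu=0\}.\tag{2.1}$$
Thus $D$ measures the perturbations that the counts cannot detect.

### 2.2. The variance function

For $0<\omega<1$ and $l\in\mathbb Z$, put
$$\xi_l=\omega+2l,\qquad s_l=\frac{\sin(\pi\xi_l/2)}{\pi\xi_l/2},\qquad a_l=\xi_l^{2m},$$
$$G=\sum_l\frac{s_l^2}{\kappa-a_l},\qquad G_2=\sum_l\frac{s_l^2}{(\kappa-a_l)^2}.$$
For $\lambda\ge1$ and $\omega<\lambda^{-1/(2m)}$, let $\kappa\in(a_0,1/\lambda)$ solve
$$G=\kappa(1-\lambda\kappa)G_2.\tag{2.2}$$
Lemma 2 shows that there is exactly one solution. Define
$$V(\lambda)=\int_0^{\lambda^{-1/(2m)}}\frac{1-\lambda\kappa}{\kappa G}\,d\omega,\qquad E(\lambda)=\int_0^{\lambda^{-1/(2m)}}\frac{d\omega}{G}.\tag{2.3}$$
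For $0<\lambda<1$, set $E(\lambda)=E(1)$ and $V(\lambda)=V(1)+(1-\lambda)E(1)$.

### 2.3. The end constant

With norms taken on $(0,\infty)$, define
$$\Lambda_m=\pi^{2m}\sup\Big\{\frac{\|u\|^2}{J(u)}:\ 0\neq u\in H^m(0,\infty),\ \int_j^{j+1}u=0\ \ (j=0,1,\dots)\Big\}.\tag{2.4}$$

## 3. Theorems

Except in Theorem 3, $m$ and $Q$ are fixed and $n\to\infty$.

**Theorem 1 (minimax MISE).** Assume (A1) and (A2), and put
$$\Psi_n(f,\lambda)=\lambda\{Q-J(f)\}+\frac1n\sum_{j=1}^N\frac{p_j(f)}{h_j}\,V\big(\lambda(\pi/h_j)^{2m}\big).$$
Then
$$R_n\sim\rho_n:=\max_{f\in\mathcal F}\ \inf_{\lambda\ge D}\Psi_n(f,\lambda).$$
This risk is attained asymptotically by estimates linear in the counts.

**Theorem 2 (equal bins).** If all $h_j=h$, then
$$R_n\sim\min_{\lambda\ge\Lambda_m}\Big\{\frac{V(\lambda)}{nh}+\lambda Q\Big(\frac h\pi\Big)^{2m}\Big\}.\tag{3.1}$$
The minimum is attained at $\Lambda_m$ exactly when $nQh^{2m+1}\ge\pi^{2m}E(\Lambda_m)$.

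**Theorem 3 (size of the end constant).** We have $\Lambda_1=1$, and $1<\Lambda_m<9^m$ for $m\ge2$. As $m\to\infty$,
$$\Lambda_m\sim\frac{e^{2m+2}}{16\,\mathrm{Si}(\pi)^2\,m^2\log m},\qquad \mathrm{Si}(\pi)=\int_0^\pi\frac{\sin t}{t}\,dt.\tag{3.2}$$

**Theorem 4 (trisection of the end bins).** Start from equal bins, and divide each of the first $k$ and last $k$ into three equal parts. Let $N=1/h$ be the resulting number of bins, and suppose $k\to\infty$ and $k/N\to0$. Then
$$R_n\sim\min_{\lambda\ge1}\Big\{\frac{V(\lambda)}{nh}+\lambda Q\Big(\frac h\pi\Big)^{2m}\Big\}.\tag{3.3}$$
If $nh^{2m+1}\to\infty$, this partition is asymptotically optimal among all partitions into $N$ measurable sets. The minimax MISE for $N$ equal bins is then asymptotically $\Lambda_m$ times as large.

**Corollary (area matching).** Assume (A1) and (A2). If $nh^{2m+1}\to\infty$, then $S\hat f_H$ is asymptotically minimax. If $nh^{2m+1}$ is bounded, every sequence of area-matching estimates satisfies
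$$\liminf_n R_n^{-1}\sup_{f\in\mathcal F}\mathbb E_f\|\tilde f-f\|^2>1.$$

The last statement covers histosplines of every degree and with every end condition, including those chosen from the data.

## 4. Proofs of the theorems and the corollary

The lower bound uses priors on small blocks, as in Golubev and Nussbaum [15], and the van Trees inequality [16]. Localization by a partition $\sum\chi_i^2=1$ is the IMS method of spectral theory [17]. The outer function in Section 4.6 comes from Szegő–Kolmogorov prediction theory. The Hardy space facts used there are in [18].

### 4.1. Three lemmas

**Lemma 1.** Assume (A1) and $N\ge m$. The following hold with constants depending only on $m$ and $C_0$.

(a) If $Pu=0$, then $\|u^{(i)}\|\le Ch^{m-i}J(u)^{1/2}$ for $0\le i\le m$, and $\|u\|_\infty\le Ch^{m-1/2}J(u)^{1/2}$.

(b) $(h/\pi)^{2m}\le D\le Ch^{2m}$.

(c) $J(u-Su)\le J(u)$, $\ \|u-Su\|^2\le DJ(u)$, and $\|Sy\|\le C\|Py\|$.

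*Proof.* If $Pu=0$, then $u$ vanishes inside every bin. By Rolle's theorem, each of $u,\dots,u^{(m-1)}$ vanishes in any $m$ consecutive bins. Integration gives (a) and the upper bound in (b).

The span of $\cos\pi ix$, $0\le i\le N$, contains some $u\ne0$ with $Pu=0$. It satisfies $J(u)\le(\pi N)^{2m}\|u\|^2$, which completes (b).

The function $u-Su$ is the $J$-orthogonal projection of $u$ onto $\ker P$. This gives the first two parts of (c). For the third, place a smooth bump in each bin to obtain $y^*$ with $Py^*=Py$ and $\|y^*\|+h^mJ(y^*)^{1/2}\le C\|Py\|$. Then apply the second part to $y^*$, noting that $Sy^*=Sy$. ∎

**Lemma 2.** (a) The root of (2.2) exists and is unique. The function $E$ is continuous, and $0<E(\lambda)\le m\lambda^{-1/(2m)}$. The function $V$ is positive and convex, with $V'=-E$, and
$$V(\lambda)\sim c_m\lambda^{-1/(2m)}\quad(\lambda\to\infty),\qquad c_m=\int_0^1(1-t^m)^2dt.$$

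(b) For $\lambda\ge1$ there is a real function $K_\lambda$ on $\mathbb R$ with
$$\|K_\lambda\|^2=V(\lambda),\qquad\int_{-1/2}^{1/2}K_\lambda\le\frac{2m}{2m+1}.$$
The operator $\mathcal T_\lambda u=\sum_j\big(\int_{j-1/2}^{j+1/2}u\big)K_\lambda(\cdot-j)$ has norm at most $\pi/2$, and
$$\|u-\mathcal T_\lambda u\|^2\le\lambda\pi^{-2m}J(u)\qquad(u\in H^m(\mathbb R)).\tag{4.1}$$

*Proof.* Write $|x|$ for the $\ell^2$ norm, and put $|x|_a^2=\sum a_l|x_l|^2$. The functions $e^{i\pi\xi_lt}$ form an orthonormal basis of $L^2(-\frac12,\frac12)$, with integrals $s_l$. Hence $|s|=1$, and Poincaré's inequality reads
$$|x|^2-|s\cdot x|^2\le\sum\xi_l^2|x_l|^2.\tag{4.2}$$
By Hölder's inequality it follows that
$$s\cdot x=0\ \Longrightarrow\ |x|\le|x|_a.\tag{4.3}$$

*Existence.* First let $m=1$ and $a_0<\kappa<1$. Taking $x_l=s_l/(\kappa-a_l)$ in (4.2) gives $G^2-G\ge(1-\kappa)|x|^2>0$. Since $G\to\infty$ as $\kappa\downarrow a_0$, we have $G\ge1$ on $(a_0,1]$.

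For general $m$, Bernoulli's inequality gives $1/(1-y^m)\ge1/\{m(1-y)\}$ for $0\le y\ne1$. Apply this termwise at $\kappa=1$. Since $G$ decreases in $\kappa$,
$$G\ge1/m\quad\text{on }(a_0,1].\tag{4.4}$$
Now $\kappa(1-\lambda\kappa)G_2-G$ tends to $+\infty$ at $a_0$ and is negative at $1/\lambda$. So a root exists.

*The basic inequality.* For any root, put
$$w=1-\lambda\kappa,\qquad z_l=\frac{s_l}{(\kappa-a_l)G},\qquad v=wz.$$
Then $s\cdot z=1$, $\ a_lz_l=\kappa z_l-s_l/G$ and $w|z|^2=1/(\kappa G)$. Therefore, for real $x$ with $|x|_a<\infty$,
$$\lambda\sum a_lz_lx_l=\lambda\kappa\,z\cdot x-\frac{\lambda\,s\cdot x}{G}=(z-v)\cdot\{x-(s\cdot x)v\}.$$
Thus the form $\lambda|x|_a^2-|x-(s\cdot x)v|^2$ is unchanged when $(s\cdot x)z$ is subtracted from $x$. By (4.3),
$$|x-(s\cdot x)v|^2\le\lambda|x|_a^2.\tag{4.5}$$
This extends to complex $x$. When $\lambda a_0\ge1$, it holds with $v=0$, which we take as the definition of $v$.

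*Uniqueness.* Suppose $v'$ also satisfies (4.5). Taking $x=z$ gives $|z-v'|\le(1-w)|z|$. Hence $v$ is the unique shortest vector satisfying (4.5), and $\kappa=(1-s\cdot v)/\lambda$ is unique. Uniqueness and the sign change make $\kappa$ continuous in $(\omega,\lambda)$. The claims about $E$ now follow from (4.4).

*Properties of $V$.* We have $V=\int_0^1|v|^2d\omega$, and where $v\ne0$,
$$|v|^2=1/(\kappa^2G_2)\le s_0^{-2}\le\pi^2/4.$$
Put $b=\{w/(1-w)\}^{1/2}z$, with $b=0$ where $v=0$. Direct calculation gives
$$\int_0^1|b|_a^2\,d\omega=E(\lambda),\qquad\int_0^1\frac{|b|^2}{1+(s\cdot b)^2}\,d\omega=\lambda E(\lambda)+V(\lambda).\tag{4.6}$$
If $v'$ belongs to $\lambda'\ge1$, then
$$\frac{|b|^2}{1+(s\cdot b)^2}\le|b-(s\cdot b)v'|^2+|v'|^2\le\lambda'|b|_a^2+|v'|^2.$$
Integration gives $V(\lambda')\ge V(\lambda)-(\lambda'-\lambda)E(\lambda)$. So $V$ is convex and $V'=-E$.

Next put $\omega=\lambda^{-1/(2m)}t$, with $0<t<1$, and let $\lambda\to\infty$. The terms $l=0$ dominate $G$ and $G_2$, and (2.2) becomes $t^{2m}/(\lambda\kappa)=\lambda\kappa+o(1)$. Hence $\lambda\kappa\to t^m$ and $|v|\to1-t^m$. Dominated convergence completes (a).

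*The kernel.* Let $K_\lambda$ be the even function whose Fourier transform at $\pi\xi_l$ is $v_l(\omega)$. By Poisson summation, $\mathcal T_\lambda$ acts on $x=(\hat u(\pi\xi_l))_l$ as $x\mapsto(s\cdot x)v$. Plancherel's theorem gives the two norms and (4.1). Finally,
$$\int_{-1/2}^{1/2}K_\lambda=\int_0^1s\cdot v\,d\omega\le\int_0^1(1-\omega^{2m})\,d\omega.\qquad∎$$

**Lemma 3.** Let $\lambda,\varepsilon>0$. For every sufficiently large integer $M$, there are finitely many real $\varphi_i\in C_c^\infty(0,M)$, each with integral zero, such that
$$\sum_iJ(\varphi_i)\le M\pi^{2m}\{E(\lambda)+\varepsilon\},$$
$$\operatorname{tr}\{\Gamma(I+\Gamma_0)^{-1}\}\ge M\{\lambda E(\lambda)+V(\lambda)-\varepsilon\}.$$
Here $\Gamma$ is the Gram matrix of the $\varphi_i$, and $\Gamma_0$ is that of their projections onto the unit bins. For $\lambda$ in a bounded set, one $M$ and finitely many families suffice.

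*Proof.* Both $E$ and $\lambda E+V$ are constant on $(0,1]$, so assume $\lambda\ge1$. Restrict $\omega$ to a compact subinterval of $(0,\lambda^{-1/(2m)})$, and keep finitely many coordinates of $b$. This can be done with a loss of less than $\varepsilon/3$ in the second integral of (4.6).

For each remaining $\omega\in(2/M)\mathbb Z$, take the real and imaginary parts of
$$(2/M)^{1/2}\sum_lb_l(\omega)e^{i\pi\xi_l(x-1/2)},\qquad0\le x\le M.$$
There are at most $M$ such functions. By orthogonality, $\Gamma$ and $\Gamma_0$ are diagonal, with entries $|b|^2$ and $(s\cdot b)^2$. Also $J(\varphi_i)=\pi^{2m}|b|_a^2$. The required inequalities, with room to spare, follow from Riemann sums in (4.6).

It remains to correct the supports and the integrals. Multiply each function by $\chi(x/M)$, where $\chi\in C_c^\infty(0,1)$ and $0\le\chi\le1$. By Leibniz's rule, $\sum J(\varphi_i)$ increases by at most $O(1)$.

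The operator $U:c\mapsto\sum c_i\varphi_i$ has bounded norm, and $\sum_i\varphi_i(x)^2\le C$. So $U$ changes by at most $C\sqrt M\|1-\chi\|$ in Hilbert–Schmidt norm. By the resolvent identity, the trace changes by at most $CM\|1-\chi\|$. Choose $\chi$ to make this less than $M\varepsilon/3$.

The frequencies stay away from zero, so repeated integration by parts shows that the integrals are $O(M^{-2})$. Subtracting multiples of a fixed bump removes them at negligible cost. The last assertion follows from continuity of $E$ and $V$. ∎

We also use two elementary facts.

**(W)** If $\|u_n\|\to0$ and $J(u_n)$ is bounded, then $u_n^{(m)}\to0$ weakly in $L^2$.

Second, with $e_j=h_j^{-1/2}1_{B_j}$, every linear operator $U$ satisfies
$$\mathbb E_f\|U(\hat f_H-Pf)\|^2=\frac1n\sum_j\frac{p_j(f)}{h_j}\|Ue_j\|^2-\frac1n\|UPf\|^2.\tag{4.7}$$

By passing to subsequences, we may assume $nh^{2m+1}\to\tau\in[0,\infty]$. Sections 4.2 and 4.3 treat $0<\tau<\infty$, where $\rho_n\asymp h^{2m}\asymp N/n$.

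### 4.2. Theorem 1. Proof of the upper bound

The function $\Psi_n$ is concave and upper semicontinuous in $f$, and convex in $\lambda$. Fix $\varepsilon>0$. By the minimax theorem there is $\lambda\ge D$ with $\max_f\Psi_n(f,\lambda)\le(1+\varepsilon)\rho_n$. Taking $f=1$ shows that $\lambda\asymp h^{2m}$.

We choose a large integer $q$, then a much larger $M$, and then let $n\to\infty$. Constants $C$ do not depend on $q$ or $M$.

*A coarse histospline.* Merge the bins into runs of between $q$ and $2q$. Let $L$ be the operator $S$ for the merged partition. Then $L=LP$, $\|L\|\le C$ and $\operatorname{rank}L\le N/q$. For $u=f-Lf$, Lemma 1 gives
$$\|u^{(i)}\|\le C(qh)^{m-i}J(u)^{1/2}.\tag{4.8}$$

*Local operators.* Take $\chi\in C_c^\infty(-1,1)$ with $\sum_i\chi(x-i)^2=1$. Put $\chi_i(x)=\chi(x/(Mh)-i)$, which is supported in $I_i=[(i-1)Mh,(i+1)Mh]$.

Call $I_i$ *regular* if it lies in $(0,1)$ and the edges of the bins meeting it are within $\delta_nh$ of consecutive points of a lattice. Denote the lattice spacing by $\eta_i$. By (A2), we can choose $\delta_n\to0$ so that only $o(N)$ bins meet an irregular window.

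For an irregular window, put $T_i=S$. For a regular window, define $T_i$ as follows. Assign the means over the bins meeting $I_i$ to the corresponding lattice cells, and zero to the other cells. Then apply $\mathcal T_{\mu_i}$, rescaled to this lattice, where
$$\mu_i=\max\{1,\lambda(\pi/\eta_i)^{2m}\}.$$
In both cases $T_i=T_iP$ and $\|T_i\|\le C$.

We claim that, for $\varphi\in H^m[0,1]$ supported in $I_i$,
$$\|\varphi-T_i\varphi\|^2\le\{1+C/M+o(1)\}\lambda J(\varphi).\tag{4.9}$$
For irregular windows this is Lemma 1(c).

For regular windows, the bin means and lattice means differ by $O(\delta_n)\|\varphi\|_\infty$. Their difference therefore contributes $o(h^m)J(\varphi)^{1/2}$ in norm. By (4.1), it remains to show that
$$(\eta_i/\pi)^{2m}\le\{1+C/M+o(1)\}D.$$
Take a lattice point $x_*$ and put $\psi=\{\chi_i\sin(\pi(x-x_*)/\eta_i)\}'$. Its lattice means vanish, so $\|P\psi\|=o(\|\psi\|)$. Also $J(\psi)=\{1+O(1/M)\}(\pi/\eta_i)^{2m}\|\psi\|^2$. The inequality $\|\psi\|\le\{DJ(\psi)\}^{1/2}+C\|P\psi\|$ from Lemma 1(c) now proves the claim.

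*The estimate.* We use $T\hat f_H$, where
$$T'y=\sum_i\chi_iT_i(\chi_iPy),\qquad T=L+T'(I-L).$$
We have $T=TP$. The inequality $\|\sum\chi_iy_i\|^2\le\sum\|y_i\|^2$ gives $\|T'\|\le C$.

*Bias.* With $u=f-Lf$,
$$f-Tf=\sum_i\chi_i\{\chi_iu-T_i(\chi_iu)\}+\sum_i\chi_iT_i\{\chi_i(u-Pu)\}.$$
Each $\chi_i$ varies by $O(1/M)$ on a bin, so the second sum has norm at most $C\|u\|/M$. By (4.8) and Leibniz's rule, $\sum_iJ(\chi_iu)\le(1+Cq/M)J(u)$. For large $M$ and $n$, (4.8) and (4.9) therefore give
$$\|f-Tf\|^2\le(1+\varepsilon)\lambda J(f-Lf).\tag{4.10}$$

*Variance.* Let $\bar\chi_{ij}$ be the mean of $\chi_i$ on $B_j$. Then $\sum_i\bar\chi_{ij}^2\le1$. If $B_j$ meets only regular windows, Lemma 2 gives
$$\|T'e_j\|^2\le\sum_i\bar\chi_{ij}^2\|T_ie_j\|^2\le V\big(\lambda(\pi/h_j)^{2m}\big)+o(1).$$
The operator $T-T'=(I-T')L$ has bounded norm and rank at most $N/q$, so
$$\sum_j\|(T-T')e_j\|^2\le CN/q.\tag{4.11}$$
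The ratios $p_j(f)/h_j$ are uniformly bounded. For large $q$, (4.7) thus bounds the variance by
$$\frac1n\sum_j\frac{p_j(f)}{h_j}V\big(\lambda(\pi/h_j)^{2m}\big)+\frac{\varepsilon N}n.\tag{4.12}$$

*Maximum risk.* Take any sequence $f_n\in\mathcal F$. Along a subsequence it converges uniformly to some $f_*\in\mathcal F$. By (W),
$$J(f_n-f_*)\le Q-J(f_*)+o(1).$$
Orthogonality and (W) also give
$$J(f_*-Lf_*)=\langle f_*^{(m)},(f_*-Lf_*)^{(m)}\rangle\to0.$$
Hence $J(f_n-Lf_n)\le Q-J(f_*)+o(1)$. By (4.10) and (4.12), the risk at $f_n$ is at most
$$(1+\varepsilon)\Psi_n(f_*,\lambda)+C\varepsilon\rho_n\le(1+C'\varepsilon)\rho_n.\qquad∎$$

### 4.3. Theorem 1. Proof of the lower bound

Let $f_n$ attain the maximum defining $\rho_n$. Along a subsequence, $f_n\to f_*$ uniformly and $J(f_*)\le\liminf J(f_n)$. Fix $0<\alpha<1$, and put
$$f_0=(1-\alpha)f_*+\alpha,\qquad Q_0=(1-\alpha)\{Q-J(f_*)\}+\alpha Q/2.$$
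Then $f_0\ge\alpha$ and $J(f_0)+Q_0\le Q-\alpha Q/2$.

*Division of $Q_0$.* Write $\lambda_j=\lambda(\pi/h_j)^{2m}$ and
$$\mathcal E(\lambda)=\frac1n\sum_j\frac{p_j(f_0)}{h_j}\Big(\frac\pi{h_j}\Big)^{2m}E(\lambda_j).$$
If $\mathcal E(D)\le Q_0$, take $\lambda=D$. Otherwise take $\lambda>D$ with $\mathcal E(\lambda)=Q_0$. Lemma 2(a) shows that this is possible and that $\lambda=O(h^{2m})$.

The supremum in (2.1) is attained, by compactness. So in either case there is $\zeta$, possibly zero, with
$$P\zeta=0,\qquad J(\zeta)=Q_0-\mathcal E(\lambda),\qquad\|\zeta\|^2=\lambda J(\zeta).$$

*The prior.* Take $\varepsilon$ small compared with $\alpha$, and take $M$ from Lemma 3 for the bounded range of the $\lambda_j$. Group the bins into blocks of $M$. By (A2), we may discard $o(N)$ bins so that the widths within each remaining block $\beta$ are $\eta_\beta(1+o(1))$, uniformly. Here $\eta_\beta$ is the mean width in the block. Let $x_\beta$ be its left end.

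Use the family from Lemma 3 for $\lambda(\pi/\eta_\beta)^{2m}$, and put
$$\varphi_{\beta i}(x)=\Big\{\frac{f_0(x_\beta)}{n\eta_\beta}\Big\}^{1/2}\varphi_i\Big(\frac{x-x_\beta}{\eta_\beta}\Big),$$
$$f=f_0+\sigma\zeta+Z,\qquad Z=\sum_{\beta,i}c_{\beta i}\varphi_{\beta i}.$$
Here $\sigma$ is a fair sign and the $c_{\beta i}$ are independent of it and of each other. Their density is smooth and compactly supported, with mean $0$, variance $1$ and Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal density will do.

Both perturbations have integral zero and tend to zero uniformly. So $f$ is a density for large $n$.

By (W), $J(f_0+\sigma\zeta)=J(f_0)+J(\zeta)+o(1)$. Lemma 3 gives $\mathbb EJ(Z)\le\mathcal E(\lambda)+C\varepsilon$. The blocks are disjoint and independent, and each contributes $O(1/N)$ to $J(Z)$. Hence both $J(Z)$ and the mean-zero cross term $\langle(f_0+\sigma\zeta)^{(m)},Z^{(m)}\rangle$ have variance $O(1/N)$. It follows that $f\in\mathcal F$ with probability tending to one.

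Every $f$ in the prior lies in an $L^2$ ball of radius $O(h^m)$ about $f_0$. Projecting an estimate onto this ball does not increase its loss. So the event $f\notin\mathcal F$ contributes $o(h^{2m})$, and $R_n$ is at least the Bayes risk minus $o(h^{2m})$.

*The Bayes risk.* The sign $\sigma$ is independent of $c$ and the counts. Therefore
$$\mathbb E\|\tilde f-f\|^2=\|\zeta\|^2+\mathbb E\|\tilde f-f_0-Z\|^2.$$
The multinomial information matrix $\mathcal I(c)$ has entries $n\int P\varphi_{\beta i}\,P\varphi_{\beta'i'}/Pf$. It is block diagonal, and its blocks are $\Gamma_0+o(1)$ uniformly.

The van Trees inequality states that every estimate $\tilde c$ satisfies
$$\mathbb E(\tilde c-c)(\tilde c-c)^{\mathsf T}\succeq\{\mathbb E\mathcal I(c)+(1+\varepsilon)I\}^{-1}.$$
Apply it to the coefficients of the projection of $\tilde f-f_0$ onto the span of the $\varphi_{\beta i}$. The Gram matrix in block $\beta$ is $f_0(x_\beta)\Gamma/n$. By Lemma 3,
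$$\begin{aligned}R_n&\ge\lambda J(\zeta)+\frac1n\sum_j\frac{p_j(f_0)}{h_j}\{\lambda_jE(\lambda_j)+V(\lambda_j)\}-C_\alpha\varepsilon h^{2m}\\&=\lambda Q_0+\frac1n\sum_j\frac{p_j(f_0)}{h_j}V(\lambda_j)-C_\alpha\varepsilon h^{2m}\\&\ge(1-\alpha)\Psi_n(f_*,\lambda)-C_\alpha\varepsilon h^{2m}.\end{aligned}$$
Finally, $\Psi_n(f_*,\lambda)\ge\Psi_n(f_n,\lambda)-o(h^{2m})\ge\rho_n-o(h^{2m})$. Let $\varepsilon\to0$ and then $\alpha\to0$. ∎

### 4.4. Theorem 1. Proof for coarse and fine bins

*The case $\tau=\infty$.* Here $N/n=o(D)$ and $V$ is bounded, so $\rho_n\sim DQ$. By Lemma 1 and (4.7), the risk of $S\hat f_H$ is at most $DQ+CN/n$.

Conversely, take $\zeta$ extremal in (2.1), with $J(\zeta)=Q$. For large $n$, the functions $1\pm\zeta$ belong to $\mathcal F$ and give the counts the same law. Hence $R_n\ge DQ$.

*The case $\tau=0$.* Put
$$R_n^0=\min_{\lambda>0}\Big\{\lambda Q+\frac{c_m}{\pi n\lambda^{1/(2m)}}\Big\}=\{(2m+1)Q\}^{\frac1{2m+1}}\Big\{\frac m{\pi(m+1)n}\Big\}^{\frac{2m}{2m+1}}.$$
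If $\lambda=O(h^{2m})$, the second term of $\Psi_n$ has order $N/n$, which is much larger than $R_n^0$. If $\lambda/h^{2m}\to\infty$, Lemma 2(a) shows that this term is asymptotic to $c_m/(\pi n\lambda^{1/(2m)})$, uniformly in $f$. Hence $\rho_n\sim R_n^0$.

The theorem of Efromovich and Pinsker [6] states that, for ungrouped observations, the minimax MISE over the periodic members of $\mathcal F$ is asymptotic to $R_n^0$. This gives the lower bound.

For the upper bound, fix $\tau'>0$ and put $N'=\lceil(n/\tau')^{1/(2m+1)}\rceil=o(N)$. Keep only the edges nearest to the points $i/N'$. The merged bins have widths $(1+o(1))/N'$, so Section 4.2 applies to them. For small $\tau'$, the minimizer defining $R_n^0$ is an admissible $\lambda$, by Lemma 1(b). Using it shows that $\limsup R_n/R_n^0$ is bounded by a quantity tending to $1$ as $\tau'\to0$. ∎

### 4.5. Theorem 2. Proof of the formula for equal bins

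We first record a localization rule. Suppose $Pu=0$, and let $F(x)=\int_0^xu$, which vanishes at all bin edges. Take two or three smooth functions with $\sum\chi_i^2=1$ and $|\chi_i^{(d)}|\le C(\ell h)^{-d}$ for $d\le m+1$, where $\ell\ge1$. Then $u_i=(\chi_iF)'$ satisfies $Pu_i=0$. Leibniz's rule and Lemma 1(a) give
$$\sum\|u_i\|^2=\|u\|^2+O(h^{2m}/\ell)J(u),\qquad\sum J(u_i)=\{1+O(1/\ell)\}J(u).\tag{4.13}$$

For equal bins, use two functions, one vanishing near each end, with $\ell\asymp N$. After rescaling and reflection, both $u_i$ are admissible in (2.4). Thus $D\le\{\Lambda_m+o(1)\}(h/\pi)^{2m}$.

Conversely, cutting off $F$ shows that functions of bounded support suffice in (2.4). Each of these can be rescaled into $[0,1]$ for large $N$. Hence
$$D\sim\Lambda_m(h/\pi)^{2m}.\tag{4.14}$$
In particular, $1\le\Lambda_m<\infty$.

For equal bins the second term of $\Psi_n$ does not depend on $f$, so the maximum in Theorem 1 is at $f=1$. Since $V$ decreases, changing the lower limit of $\lambda$ by a factor $1+o(1)$ changes the minimum by a factor $1+o(1)$. This proves (3.1). The last assertion follows from convexity and $V'=-E$. ∎

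### 4.6. Theorem 3. Proof of the bounds and asymptotics for $\Lambda_m$

*Comparison with $1$.* Poincaré's inequality on each unit bin gives $\Lambda_1=1$.

Let $m\ge2$, and suppose $\Lambda_m=1$. Then the form
$$\mathcal B(u,\varphi)=\langle u^{(m)},\varphi^{(m)}\rangle-\pi^{2m}\langle u,\varphi\rangle$$
is positive semidefinite on the space in (2.4). Put $u_\ell=\pi^{-1}\{\chi(x/\ell)\sin\pi x\}'$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. Expanding, and integrating the oscillating terms by parts, gives
$$\|u_\ell^{(i)}\|^2=\tfrac12\pi^{2i}\ell\|\chi\|^2+O(1/\ell).$$
So $\mathcal B(u_\ell,u_\ell)\to0$. By Cauchy–Schwarz, $\mathcal B(u_\ell,\varphi)\to0$ for every admissible $\varphi$.

Take $\varphi$ smooth and supported in $[0,1)$, with integral zero. Its derivatives at $0$ can be prescribed freely. For large $\ell$ we have $u_\ell=\cos\pi x$ on $[0,1]$, and integration by parts gives
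$$\mathcal B(u_\ell,\varphi)=\sum_{i=0}^{m-1}(-1)^{i+1}\pi^{m+i}\cos\frac{(m+i)\pi}2\;\varphi^{(m-1-i)}(0).$$
Since $m\ge2$, one of the cosines is nonzero. This is a contradiction, so $\Lambda_m>1$.

*Reduction to the Hardy space.* Put $r=m+1$, and write $\|\cdot\|_+$ for the norm on $(0,\infty)$. Extend $F=\int_0^xu$ to the left by its Taylor polynomial of degree $r-1$, multiplied by a cutoff at scale $\ell$. This adds $O(1/\ell)$ to $\|F^{(r)}\|^2$. Therefore
$$\Lambda_m^{1/2}=\pi^m\sup\{\|F'\|_+:\ F\in H^r(\mathbb R),\ \|F^{(r)}\|=1,\ F(j)=0\ (j\ge0)\}.$$
Allowing complex $F$ does not change the supremum.

For such $F$, the function $\Phi(z)=\sum_{j\ge1}F(-j)z^j$ lies in the Hardy space $\mathcal H^2$ of the disc. Poisson summation gives $\Phi(e^{i\omega})=\sum_l\hat F(\omega+2\pi l)$. Let $F_0$ have Fourier transform $\Phi(e^{i\omega})1_{\{|\omega|<\pi\}}$.

For $|\omega|\le\pi$ we have $\sum_{l\ne0}|\omega+2\pi l|^{-2r}\le2\pi^{-2r}$. Plancherel's theorem and Cauchy–Schwarz then give
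$$\pi^m\|(F-F_0)'\|\le\sqrt3.\tag{4.15}$$

Introduce the outer function
$$W(z)=\exp\Big\{-\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{i\omega}+z}{e^{i\omega}-z}\log|\omega|\,d\omega\Big\}.$$
It satisfies
$$|W(e^{i\omega})|=\frac1{|\omega|},\qquad W(0)=\frac e\pi,\qquad\gamma:=\frac{W'(0)}{W(0)}=\frac2\pi\mathrm{Si}(\pi).$$
The outer function $(1-z)W(z)$ has boundary modulus $2\sin(|\omega|/2)/|\omega|$, which decreases in $|\omega|$. The Poisson kernel at $-t$ increases in $|\omega|$. Chebyshev's integral inequality, applied to the logarithm of the modulus, gives
$$0<W(-t)\le\frac e{\pi(1+t)}\qquad(0\le t<1).\tag{4.16}$$

Write $\Phi=zW^rg$. Since $1/W$ is bounded, $g\in\mathcal H^2$. Cauchy–Schwarz gives
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{|g(e^{i\omega})|^2}{\theta_r(\omega)}\,d\omega\le1,\qquad\theta_r(\omega)=\sum_l\Big|\frac\omega{\omega+2\pi l}\Big|^{2r}.$$
Here $1\le\theta_r\le3$, and $\theta_r\to1$ almost everywhere. By Jensen's inequality,
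$$\|g\|_{\mathcal H^2}^2\le3,\qquad|g(0)|^2\le\exp\Big\{\frac1{2\pi}\int\log\theta_r\Big\}=1+o(1).\tag{4.17}$$

*An integral representation.* For $x>0$, the cardinal series gives
$$F_0(x)=\frac{\sin\pi x}\pi\sum_{j\ge1}\frac{(-1)^jF(-j)}{x+j}=-\frac{\sin\pi x}\pi\int_0^1t^xW(-t)^rg(-t)\,dt.\tag{4.18}$$
Put $y_t(x)=\frac{d}{dx}\{t^x\sin(\pi x)/\pi\}$, $a=\log(1/t)$ and $a'=\log(1/t')$. Elementary integration gives
$$\langle y_t,y_{t'}\rangle_+=\frac{2(\pi^2+aa')}{(a+a')\{(a+a')^2+4\pi^2\}}\le\frac1{2(a+a')}.\tag{4.19}$$
By Hilbert's inequality, the kernel $1/(a+a')$ has norm $\pi$ on $L^2(0,\infty)$. Hence
$$\Big\|\int_0^1\phi(t)y_t\,dt\Big\|_+^2\le\frac\pi2\int_0^1t|\phi(t)|^2dt.\tag{4.20}$$
We also use the Fejér–Riesz inequality, $\int_{-1}^1|g(t)|^2dt\le\pi\|g\|_{\mathcal H^2}^2$.

*The bound $9^m$.* We have $\sup_{t>0}t(1+t)^{-2r}\le1/\{e(2r-1)\}$. Combining (4.15)–(4.20) gives
$$\Lambda_m^{1/2}\le\sqrt3+e^m\Big(\frac{3e}{4m+2}\Big)^{1/2}<\sqrt3+0.91e^m<3^m\qquad(m\ge2).$$

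*The asymptotics.* By (4.16), (4.20) and Fejér–Riesz, the range $t\ge\frac12$ in (4.18) contributes $(e/\pi)^rO((2/3)^r)$ to $\|F_0'\|_+$.

On $t<\frac12$, put $t=p/r$ and $t'=p'/r$. Then
$$\{\pi W(-p/r)/e\}^r\to e^{-\gamma p},\qquad4\log r\,\langle y_t,y_{t'}\rangle_+\to1.$$
The first expression is at most $e^{-p/2}$, and the second is at most $C(1+p)(1+p')$. Also $g(-t)=g(0)+O(t)$, uniformly for $\|g\|_{\mathcal H^2}^2\le3$. Dominated convergence gives, with the same uniformity,
$$\|F_0'\|_+^2=\Big(\frac e\pi\Big)^{2r}\frac{|g(0)|^2+o(1)}{4\gamma^2r^2\log r}.\tag{4.21}$$
Together with (4.15) and (4.17), this is the upper bound in (3.2).

For the lower bound, $W^{-r}$ is bounded and outer, so $W^{-r}\mathcal H^2$ is dense in $\mathcal H^2$ by Beurling's theorem. Choose $g$ in this subspace with $\|g-1\|_{\mathcal H^2}\le1/r$, and put $\Phi=zW^rg$. The corresponding $F_0$ lies in $H^r(\mathbb R)$, vanishes at the nonnegative integers, and satisfies $\|F_0^{(r)}\|=\|g\|_{\mathcal H^2}\to1$. Formula (4.21) completes the proof. ∎

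### 4.7. Theorem 4. Proof of the effect of trisection

The trisected partition satisfies (A1) and (A2). Let $h_0\sim h$ be the original width. Apply (4.13) with $\ell\asymp k$ and three functions. Two are supported in the trisected zones, and the third vanishes near both ends.

By (2.4) and Theorem 3, the two end pieces satisfy
$$\|u_i\|^2\le\Lambda_m\Big(\frac{h_0}{3\pi}\Big)^{2m}J(u_i)\le\Big(\frac{h_0}\pi\Big)^{2m}J(u_i).$$
The middle piece extends by zero to $\mathbb R$, and has integral zero on every cell of the lattice $h_0\mathbb Z$. So (4.1) with $\lambda=1$ gives the same final bound for it. With Lemma 1(b), we obtain $D\sim(h/\pi)^{2m}$.

The narrow bins carry mass $o(1)$ uniformly over $\mathcal F$, and $V$ decreases. Theorem 1 therefore gives (3.3).

Now take any partition into $N$ measurable sets. The cosine argument of Lemma 1 gives $u$ with zero integral on every set, and
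$$\|u\|^2=Q(\pi N)^{-2m},\qquad J(u)\le Q,\qquad\|u\|_\infty\le\sqrt{2N}\,\|u\|\to0.$$
The densities $1\pm u$ give the counts the same law, so the minimax MISE is at least $Q(h/\pi)^{2m}$. When $nh^{2m+1}\to\infty$, (3.3) is asymptotic to this bound, and (3.1) is asymptotic to $\Lambda_m$ times it. ∎

### 4.8. Corollary. Proof of the statements on area matching

The case $\tau=\infty$ was proved in Section 4.4. Let $\tilde f$ be area-matching.

If $\tau=0$, its risk at $f=1$ is at least $\mathbb E\|\hat f_H-1\|^2=(N-1)/n$. This is of larger order than $R_n$.

Let $0<\tau<\infty$, and take $T$ from Section 4.2. For bins meeting only regular windows, Lemma 2(b) gives
$$\langle T'e_j,e_j\rangle=\sum_i\bar\chi_{ij}^2\langle T_ie_j,e_j\rangle+O(1/M)\le\frac{2m}{2m+1}+O(1/M)+o(1).$$
By (4.11), for large $q$ and $M$ the bins with $\langle Te_j,e_j\rangle\le1-1/(4m+2)$ carry at least half the mass of every $f\in\mathcal F$. Hence (4.7) gives
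$$\mathbb E_f\|\tilde f-T\hat f_H\|^2\ge\mathbb E_f\|(I-PT)\hat f_H\|^2\ge cN/n,$$
where $c>0$ does not depend on $f$ or $\varepsilon$.

Apply the parallelogram identity to the estimate $(\tilde f+T\hat f_H)/2$. We obtain
$$R_n\le\frac12\sup_f\mathbb E_f\|\tilde f-f\|^2+\frac12(1+C\varepsilon)R_n-\frac{cN}{4n}.$$
Since $R_n\asymp N/n$, a small $\varepsilon$ gives the result. ∎

## 5. Conclusion and discussion

Under (A1) and (A2), the bins affect the minimax MISE in two ways. The typical widths determine a variance term through $V$. The least detectable perturbation determines the lower limit $D$ for the parameter $\lambda$. A vanishing fraction of the bins can determine $D$, and this is why the ends matter.

For equal bins and $m\ge2$, the ends raise the risk once $nQh^{2m+1}$ exceeds $\pi^{2m}E(\Lambda_m)$ by a fixed factor. When $nh^{2m+1}\to\infty$, an equal-width table needs $\Lambda_m^{1/(2m)}$ times as many bins as a table with trisected ends to reach the same risk. This ratio tends to $e$ as $m\to\infty$. The loss is a counterpart of the Runge phenomenon, and (3.2) may be compared with the Lebesgue constant $2^{d+1}/(ed\log d)$ of equispaced polynomial interpolation of degree $d$ [19]. Here, however, the loss applies to every estimate, so no choice of spline end conditions removes it.

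For the question of higher degree raised in [1], the Corollary gives an answer in the minimax sense. The natural histospline of degree $2m$ is optimal when $nh^{2m+1}\to\infty$. When this quantity is bounded, area matching itself prevents optimality.

Our estimates use $m$ and $Q$, and we have not treated their choice from the data. Partitions violating (A2) also remain open, as does the best partition when $nh^{2m+1}$ has a finite positive limit.

## References

1. *Histogram smoothing by spline functions and its asymptotic properties: theoretical equivalence of the Boneva, Kendall and Stefanov and the Lii and Rosenblatt models* (in Japanese).
2. Boneva, L. I., Kendall, D. and Stefanov, I. (1971). Spline transformations: three new diagnostic aids for the statistical data-analyst. *J. Roy. Statist. Soc. B* 33.
3. Schoenberg, I. J. (1973). Splines and histograms. In *Spline Functions and Approximation Theory*. Birkhäuser.
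4. Lii, K.-S. and Rosenblatt, M. (1975). Asymptotic behavior of a spline estimate of a density function. *Comput. Math. Appl.* 1.
5. Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.
6. Efromovich, S. Yu. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Probl. Inf. Transm.* 18.
7. Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* 13.
8. Scott, D. W. and Sheather, S. J. (1985). Kernel density estimation with binned data. *Comm. Statist. Theory Methods* 14.
9. Koo, J.-Y. and Kooperberg, C. (2000). Logspline density estimation for binned data. *Statist. Probab. Lett.* 46.
10. Golomb, M. and Weinberger, H. F. (1959). Optimal approximation and error bounds. In *On Numerical Approximation*. Univ. Wisconsin Press.
11. Kolmogorov, A. (1936). Über die beste Annäherung von Funktionen einer gegebenen Funktionenklasse. *Ann. of Math.* 37.
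12. Melkman, A. A. and Micchelli, C. A. (1978). Spline spaces are optimal for $L^2$ $n$-width. *Illinois J. Math.* 22.
13. DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.
14. Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* 52.
15. Golubev, G. K. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* 18.
16. Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
17. Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). *Schrödinger Operators*. Springer.
18. Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.
19. Schönhage, A. (1961). Fehlerfortpflanzung bei Interpolation. *Numer. Math.* 3.
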